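\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Learning What to Ask: How Often Must Stakeholders\\ Be Consulted to Learn an Equitable Policy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Algorithms that weigh efficiency against equity are usually built in two steps: stakeholders supply a utility function, and a learning algorithm optimizes it.
Consider, though, a new program that offers people rides to court.
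Its stakeholders can choose among concrete options, but the options are unknown until the program has run, and running it well requires knowing what the stakeholders want.
We determine how much consultation is needed to break this circle.
In our model, a learner serves $T$ clients and may, $q$ times, ask a stakeholder to pick her favorite from a menu of outcomes.
For arbitrary convex preferences, the optimal regret is of order $T^{1/(2-2^{-q})}$, up to logarithmic factors.
About $\log_2\log T$ questions are therefore enough to do as well as a learner who knows the utility, however many groups and outcomes it involves.
For quasi-linear preferences, which include the usual parity-penalized objectives, our upper and lower bounds agree up to constants, and they determine the required number of questions up to an additive constant.
The lower bounds allow arbitrary menus and fully adaptive experiments.
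When there are two outcomes, the same algorithm tracks the majority choice of a panel whose members disagree.
Finally, we show that convexity is essential: without it, $\widetilde\Theta(\sqrt T)$ questions are needed, and $T^{1/3}$ questions are essentially no better than one.
\end{abstract}

\section{Introduction}

Decisions about who receives a scarce public service involve trade-offs that no formal definition of fairness settles.
Chohlas-Wood, Coots, Zhu, Brunskill, and Goel~\citep{cw} argue that these trade-offs should be settled by the preferences of stakeholders.
Their running example is a program that gives public defender clients rides to court.
Rides cost more for groups who live far away, so court appearances must be weighed against the distribution of spending.
They propose eliciting a utility function and then maximizing it with a contextual bandit algorithm.

This proposal needs the whole utility function before learning starts, a requirement its authors single out as a main practical difficulty.
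Their own survey asks for much less: respondents see several points on a Pareto frontier and pick one.
For a new program, however, the frontier is unknown.
Estimating all of it accurately means serving many clients with policies that nobody wants.
Concentrating on the relevant part requires knowing the preferences.
Learning the utility function outright is not a remedy, since describing a general concave function of $m$ outcomes takes a number of parameters exponential in $m$.

Here we show that the utility function never has to be learned.
Suppose that $T$ clients are served and that the stakeholder makes $q$ choices from menus of outcomes.
Let $D$ measure the statistical size of the problem, so that $\sqrt{DT}$ is the usual regret when the utility is known.
We prove that for convex preferences the optimal regret is governed by
\begin{equation}\label{eq:rate}
R_q(D,T)=\sqrt{DT}\,\Big(\frac TD\Big)^{1/(2^{q+2}-2)}.
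\end{equation}
One, two, and three questions give rates $T^{2/3}$, $T^{4/7}$, and $T^{8/15}$.
With $\log_2\log(T/D)$ questions, not knowing the preferences costs at most a constant factor in the quasi-linear case, and a factor of order $\sqrt{\log T}$ in general.
The number of questions does not depend on the number of outcomes or groups, and the utility need not be smooth or have a known form.
The algorithm lowers the advertised benefit of policies that would produce little information.
The stakeholder's own choice from this discounted menu then both serves her preferences and explores enough to keep her best policy in view.

We also prove that no learner can do with fewer questions, even if it changes its policy after every client.
The obstacle is that a choice confirms the value of the chosen option, but leaves open that the options not chosen are worse than they appear.
For non-convex preferences this obstacle is much larger, and the required number of questions rises from $\log\log T$ to $\sqrt T$.

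Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets out the model.
Section~\ref{sec:upper} gives the algorithm, for one stakeholder and for a voting panel.
Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:nonconvex} treats non-convex preferences, and Section~\ref{sec:discussion} discusses limitations.

\section{Related Work}\label{sec:related}

Our work connects bandits with nonlinear objectives, preference elicitation, and learning with limited adaptivity.

For a known utility with spending parity, \citep{cw} prove sample complexity bounds, and they evaluate adaptive algorithms by simulation.
Regret guarantees for a known concave function of average outcomes are due to Agrawal and Devanur~\citep{ad}, Agrawal, Devanur, and Li~\citep{adl}, and Do et al.~\citep{do}; the last of these evaluates a gradient of the objective in every round.
Chzhen et al.~\citep{chzhen} treat the rideshare example with known parity constraints.
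The contextual results among these allow an unknown covariate distribution, whereas we follow \citep{cw} in taking it to be known.
We obtain the $\sqrt T$ rate with the objective replaced by $O(\log\log T)$ ordinal choices.

Consulting a decision maker during optimization goes back at least to Geoffrion, Dyer, and Feinberg~\citep{gdf}.
For linear utilities, Wang et al.~\citep{imo} elicit trade-offs using logged data, and Shao et al.~\citep{shao} do so with comparisons in a known environment.
Roijers et al.~\citep{roijers}, Lin et al.~\citep{lin}, and Cao et al.~\citep{cao} interleave preference queries with experiments, using a parametric or Bayesian model of the preferences.
We are not aware of earlier work that determines the trade-off between queries and regret for general convex or non-convex preferences.

Several of our tools are borrowed.
Keeping a set of surviving policies that are all well explored is the idea of Dud\'ik et al.~\citep{dudik}.
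Logarithmic barriers and the closely related inverse gap weighting are standard ways to explore~\citep{monster,squarecb,falcon}, and Simchi-Levi and Xu~\citep{falcon} use them with $O(\log\log T)$ epochs for a known scalar reward.
Our upper bound for non-convex preferences adapts the coordinate descent method of Agarwal et al.~\citep{monster}.
What is new in our algorithm is that the barrier is placed in the menu, so that the stakeholder solves the regularized problem, and that the analysis uses only her ordering of outcomes.

The exponents in Eq.~\eqref{eq:rate} are those of bandits with $q+1$ batches~\citep{cds,perchet,gao}, and we use the same time grid.
The lower bounds in that literature rely on the learner being unable to react to data within a batch.
Our learner faces no such restriction, so a different argument is needed.

\section{Selecting Policies When Preferences Are Unknown}\label{sec:model}

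\subsection{Policies and Outcomes}

Clients $t=1,\dots,T$ arrive independently.
Each has covariates $X_t$ drawn from a known distribution on a finite set, and receives one of $K\ge2$ actions.
A policy $\pi$ gives action $a$ to a client with covariates $x$ with probability $\pi(x,a)$.
Before seeing $X_t$, the learner selects a policy $\pi_t$ from a known compact convex set $\Pi$, such as the policies whose expected cost is within budget.
It then observes $X_t$, the action $A_t$, and an outcome vector $Y_t\in\RR^m$ whose conditional distribution is unknown, with mean $f(X_t,A_t)$.
We write
\[
\av{u}=\sum_x\Pr(X=x)\sum_a u(x,a),\qquad z(\pi)=\av{\pi f}.
\]
Thus $z(\pi)$ is the expected outcome of $\pi$, and $\av{\pi}=1$, $\av{1}=K$.
The first coordinate of $z$ is a benefit, such as the appearance rate, and $e$ denotes the corresponding unit vector.
The other coordinates might record spending or appearances in each group.

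\subsection{Preferences and Questions}

The stakeholder ranks outcomes by an unknown continuous function $U:\RR^m\to\RR$, and we write $y\succeq y'$ for $U(y)\ge U(y')$.
To relate estimation errors to preferences, we fix a known set $W\subseteq\RR^m$ of exchange rates and put $\|y\|=\sup_{w\in W}|w\cdot y|\in[0,\infty]$.
We assume throughout that more of the benefit is strictly better, and that it can make up for small errors:
\begin{equation}\label{eq:mono}
U(y+\tau e)>U(y)\ \text{ for }\tau>0,\qquad y+\tau e\succeq y'\ \text{ whenever }\|y-y'\|\le\tau .
\end{equation}
Preferences are \emph{convex} if $U$ is quasi-concave, meaning that a mixture of two outcomes is never worse than both.
They are \emph{quasi-linear} if $U(y+\tau e)=U(y)+\tau$ for all $y$ and $\tau$.

The utilities of \citep{cw} have both properties.
They take the form $U(y)=y_1-\sum_{k\ge2}\lambda_k|y_k|$ with $\lambda_k\ge0$, where each $y_k$ is the difference between a group average and the population average of some quantity.
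Eq.~\eqref{eq:mono} holds with $W=\{(1,u):\|u\|_1\le\bar\lambda\}$ for any $\bar\lambda\ge\sum_k\lambda_k$.
If all coordinates but the first are known functions of $(x,a)$, as with spending parity, we can take $W=\{w:w_1=1\}$.
The second part of Eq.~\eqref{eq:mono} then follows from the first.

The regret of a policy $p$ is the amount of benefit that must be taken from every policy before none is preferred to $p$:
\[
\Reg(p)=\inf\{\tau\ge0:\ z(p)\succeq z(\pi)-\tau e\ \text{ for all }\pi\in\Pi\}.
\]
This is a classical ordinal measure of inefficiency, in the spirit of~\citep{debreu,luenberger}.
For quasi-linear preferences it equals $\max_\pi U(z(\pi))-U(z(p))$.
If $U$ is $L$-Lipschitz in the direction $e$, the loss in utility is at most $L\,\Reg(p)$.
We choose units so that $\Reg\le1$ on $\Pi$.
The \emph{expected regret} of a learner is $\EE\sum_t\Reg(\pi_t)$.

At any time the learner may ask a \emph{question}.
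It presents a compact menu $\mathcal M\subset\RR^m$, and the stakeholder returns an item $\hat y\in\mathcal M$ such that
\[
\hat y+\xi e\succeq y\quad\text{for all }y\in\mathcal M,\qquad\text{where }\xi=1/T.
\]
She may thus err by one appearance over the life of the program.
The learner has no other access to $U$.
Our lower bounds hold even if she always returns an exact favorite, breaking ties lexicographically.

\subsection{Estimating Outcomes}

How well data collected under $p$ cover another policy $\pi$ is measured by
\[
V_\gamma(p,\pi)=\av{\frac{\pi}{p+\gamma}},\qquad 0<\gamma\le1 .
\]
This quantity is linear in $\pi$, and $V_\gamma(p,p)\le K$.

\begin{assumption}\label{as:est}
There is a known $d\ge1$ with the following property.
For any $p\in\Pi$ and $\gamma\in(0,1]$, from $n$ clients served under $p$ one can compute an affine map $\hat z$ such that, with probability at least $1-T^{-2}$,
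\[
\|\hat z(\pi)-z(\pi)\|\le2\gamma V_\gamma(p,\pi)+\frac d{\gamma n}\qquad\text{for all }\pi\in\Pi.
\]
\end{assumption}

We set $D=Kd$ and assume $T\ge D$.
The assumption can be met with or without a model of the outcomes.

\begin{proposition}\label{prop:est}
Assumption~\ref{as:est} holds in each of the following cases.
\begin{enumerate}
\item (Regression) A regression estimate $\hat f$ always satisfies $\|\hat f(x,a)-f(x,a)\|\le1$, and with probability at least $1-T^{-2}$ it satisfies $\sup_{w\in W}\langle p\,(w\cdot(\hat f-f))^2\rangle\le d/n$.
\item (No model) $\Pi$ lies in the convex hull of $N$ policies, $W$ is the convex hull of $M$ vectors, $\|Y\|\le1$, and $d=\log(2NMT^2)$.
\end{enumerate}
If only the first coordinate of $f$ is unknown and $W=\{w:w_1=1\}$, it suffices to apply either case to that coordinate alone.
\end{proposition}

The proof is in Appendix~\ref{appx:est}.
The first case allows any regression method with a mean squared error guarantee, including linear and logistic models.
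The second covers the tabular model with $S$ covariate values, where $N=K^S$.

\section{Learning Equitable Policies from Few Questions}\label{sec:upper}

\subsection{Designing the Menu}

Our algorithm runs in $q+1$ epochs and asks one question before each epoch but the first.
Let
\begin{equation}\label{eq:grid}
\Lambda=(T/D)^{1/(2^{q+1}-1)},\qquad T_j=T\Lambda^{1-2^{q-j}}\quad(j=-1,0,\dots,q).
\end{equation}
Then $T_{-1}=D$, $T_q=T$, and $T_j\sqrt{D/T_{j-1}}=\sqrt{DT\Lambda}=R_q(D,T)$ for each $j\ge0$.
We never use more than $q^*=\lfloor\log_2\log_2(2T/D)\rfloor$ questions, because $\Lambda\le2$ when $q=q^*$.
So we assume in this section that $q\le q^*$.

Let $\ell=1$ if the preferences are known to be quasi-linear, and $\ell=\log(4T)$ otherwise.
Put
\[
\kappa=22K\ell,\qquad n_j=4^{-(q-j)}T_j,\qquad\gamma_j=\sqrt{\frac d{\kappa n_j}},\qquad\epsilon_{j+1}=3\kappa\gamma_j .
\]
In epoch $j\ge1$, a policy $p$ is advertised with its estimated outcome $\hat z_j(p)$, less a discount $\rho_j(p)$:
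\begin{equation}\label{eq:menu}
y_j(p)=\hat z_j(p)-\rho_j(p)e,\qquad
\rho_j(p)=\epsilon_j\Big(6+\frac{\Phi_j(p)}{K\ell}\Big),\qquad
\Phi_j(p)=\av{\log\frac{1/K+\gamma_j}{p+\gamma_j}} .
\end{equation}
The barrier $\Phi_j$ is convex, and it is large when $p$ almost never tries some actions.

\begin{algorithm}[t]
\caption{Learning from discounted menus.}\label{alg}
\begin{algorithmic}[1]
\State Set $\Pi_0=\Pi$, and let $p_0$ minimize $\Phi_0$ over $\Pi$
\For{$j=0,1,\dots,q$}
\If{$j\ge1$}
\State Show the menu $\{y_j(p):p\in\Pi_j\}$, and let $p_j\in\Pi_j$ be a policy behind the chosen item
\EndIf
\State Serve the next $\lceil n_j\rceil$ clients with $p_j$, stopping once $T$ clients have been served in all
\State From these clients, compute $\hat z_{j+1}$ as in Assumption~\ref{as:est} with $\gamma=\gamma_j$
\State Set $\Pi_{j+1}=\{\pi\in\Pi_j:V_{\gamma_j}(p_j,\pi)\le\kappa\}$
\EndFor
\end{algorithmic}
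\end{algorithm}

Algorithm~\ref{alg} adds one linear constraint in each epoch.
It drops the policies that the latest data do not cover, without looking at their estimated outcomes.
The next lemma explains why this is safe: any policy that could compete with the chosen one is covered by it.
In Appendix~\ref{appx:upper} we check that $\gamma_j\le1/2$ and $\xi\le\gamma_j\epsilon_j$.

\begin{lemma}\label{lem:cover}
Fix an epoch $j\ge1$ and drop its index.
Let preferences be convex, let $p,\pi\in\Pi_j$ and $\beta\in\RR$, and put $p'=(1-\gamma)p+\gamma\pi$.
If
\[
y(p)+\xi e\succeq y(p')\qquad\text{and}\qquad\hat z(\pi)+(\beta+\xi-\rho(p))e\succeq y(p)+\xi e,
\]
then $V_\gamma(p,\pi)\le4K+2K\ell\,(1+\beta/\epsilon)$.
\end{lemma}

\begin{proof}
Mix the two sides of the second relation, with weight $\gamma$ on the left side.
Convexity and then the first relation give
\[
\hat z(p')+(\gamma\beta+\xi-\rho(p))e\ \succeq\ y(p)+\xi e\ \succeq\ \hat z(p')-\rho(p')e.
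\]
The two ends differ only in their first coordinate, so $\rho(p)-\rho(p')\le\gamma\beta+\xi\le\gamma(\beta+\epsilon)$.
Now let $u=\pi/(p+\gamma)$, so that $0\le\gamma u\le1$.
Pointwise, $(p'+\gamma)/(p+\gamma)\ge1-\gamma+\gamma u\ge(1-\gamma)(1+\gamma u)$.
Since $\log(1-\gamma)\ge-2\gamma$ and $\log(1+\gamma u)\ge\gamma u/2$,
\[
\rho(p)-\rho(p')=\frac\epsilon{K\ell}\av{\log\frac{p'+\gamma}{p+\gamma}}\ge\frac{\gamma\epsilon}{K\ell}\Big(\frac{V_\gamma(p,\pi)}2-2K\Big).
\]
Comparing the two bounds proves the claim.
\end{proof}

We can now state our main upper bound.
Here and below, $c$ and $C$ denote positive universal constants.
The proofs for this section are in Appendix~\ref{appx:upper}.

\begin{theorem}[Convex Preferences]\label{thm:upper}
Under Assumption~\ref{as:est}, Algorithm~\ref{alg} asks at most $q$ questions.
Its expected regret is at most $C\,R_q(D,T)$ if preferences are convex and quasi-linear, and at most $C\sqrt{\log T}\,R_q(D,T)$ if they are convex.
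\end{theorem}

With $q=q^*$ the first bound is $O(\sqrt{KdT})$.
The stakeholder never reports a weight or a utility value, and she need not tell the learner which disparities concern her.
Every policy used lies in $\Pi$, so the budget holds in expectation for each client.

\subsection{Consulting a Panel}

The survey in \citep{cw} found wide disagreement among respondents, who were shown two outcomes: appearances and spending on one group.
Consider that case.
We have $z(\pi)=(r(\pi),s(\pi))$ with $s$ known and $W=\{w:w_1=1\}$, and an odd number of panel members, each with convex preferences as in Section~\ref{sec:model}.
Fix a favorite policy in $\Pi$ for each member, and let $\pi^*$ be one with median spending.
By the argument of Black~\citep{black}, no majority strictly prefers another policy to $\pi^*$.
We run Algorithm~\ref{alg} with $\ell=\log(4T)$, ask every member for an exact favorite from each menu, and follow an answer with median spending.

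\begin{theorem}[Majority Rule]\label{thm:panel}
With probability at least $1-1/T$, there are $\tau_1,\dots,\tau_T\ge0$ with $\sum_t\tau_t\le C\sqrt{\log T}\,R_q(D,T)$ such that, for every $t$, a majority of the panel weakly prefers $z(\pi_t)$ to $z(\pi^*)-\tau_te$.
\end{theorem}

Majority rule need not be transitive, so this is not a special case of Theorem~\ref{thm:upper}.
The bound does not depend on the size of the panel.

\section{Lower Bounds on the Number of Questions}\label{sec:lower}

A learner could try to improve on Algorithm~\ref{alg} by adapting after every client, timing its questions according to the data, or showing menus of imaginary outcomes.
We now show that none of these helps in the worst case.

Our argument compares a fixed utility $U^\circ$ with utilities that are lower in one region and identical elsewhere.
The learner cannot notice the difference until the stakeholder would have chosen an item in that region.
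We place the region around the best policy, which the learner cannot locate without more data.
We say that a question is asked at time $t$ if $t$ clients have been served.

\begin{lemma}\label{lem:silent}
Fix a learner that asks at most $q$ questions, integers $0=t_{-1}<t_0<\dots<t_q\le T$, and weights $\alpha_0,\dots,\alpha_q>0$ with sum at most $1$.
Draw the outcome distribution $\theta$ from a prior.
Let $U^\circ$ be a fixed utility, and let $U_0,\dots,U_q\le U^\circ$ be utilities that may depend on $\theta$, with regrets $\Reg^\circ$ and $\Reg_i$.
Suppose that for each $i$:
\begin{enumerate}
\item[(i)] $\Reg^\circ(\pi)+\Reg_i(\pi)\ge g_i$ for all $\theta$ and $\pi$, where $g_i$ is a constant;
\item[(ii)] when the stakeholder has utility $U^\circ$, the probability that some answer $y$ given before time $t_{i-1}$ has $U_i(y)<U^\circ(y)$ is at most $\alpha_i/2$.
\end{enumerate}
Then for some $\theta$ and one of these utilities, the expected regret is at least $\min_i\alpha_ig_i(t_i-t_{i-1})/4$.
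\end{lemma}

\begin{proof}
Run the learner against $U^\circ$.
At least one of the $q+1$ windows $[t_{i-1},t_i)$ contains no question, so for some $i$ window $i$ is empty with probability at least $\alpha_i$.
By (ii), with probability at least $\alpha_i/2$ it is empty and all earlier answers have $U_i(y)=U^\circ(y)$.
Since $U_i\le U^\circ$, each such answer is also the lexicographically first favorite under $U_i$.
On this event, a run against $U_i$ with the same randomness therefore uses the same policies through client $t_i$.
By (i), the regrets of the two runs sum to at least $g_i(t_i-t_{i-1})$.
Take expectations and keep the larger of the two.
\end{proof}

The proofs of the next two theorems are in Appendix~\ref{appx:lower}.

\begin{theorem}[Tabular Outcomes]\label{thm:lower}
Let $K\ge2$, $S\ge512(q+1)^3$, and $T\ge KS$.
Consider $S$ equally likely covariate values and $K$ actions, with all policies allowed.
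Let the outcome vector record a binary benefit and the pair $(X,A)$.
Every learner that asks at most $q$ questions has expected regret at least $c\,R_q(KS,T)$ for some outcome distribution and some concave quasi-linear utility.
On $\Pi$, this utility has the form used in \citep{cw}, with at most two parity terms.
\end{theorem}

In this problem Proposition~\ref{prop:est} gives $d=S\log K+\log(2T^2)$.
So for fixed $K$ and $S\ge C\log T$, Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to a constant factor for every $q\le q^*$.
For general $K$ they differ by at most a factor of order $\sqrt{\log K}$.
In particular, for fixed $K$, the number of questions needed for regret $O(\sqrt{DT})$ with convex quasi-linear preferences is
\[
\log_2\log(2T/D)\pm O(1).
\]

One might suspect that this is an effect of having many outcomes.
The same exponents arise in the simplest possible program.

\begin{theorem}[Two Outcomes]\label{thm:two}
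Suppose there are no covariates, the two actions are a ride and no ride, and the two outcomes are a binary benefit $r$ and spending $s$.
Let $B=16(q+1)^2$.
Every learner that asks at most $q$ questions has expected regret at least $c\,B^{-(q+5)}\,T^{1/(2-2^{-q})}$ for some outcome distribution and some utility $U(r,s)=r-h(s)$ with $h$ convex.
\end{theorem}

Even here, then, regret $\sqrt T\,\mathrm{polylog}\,T$ requires $(1-o(1))\log_2\log T$ questions.

\section{Learning Without Convexity}\label{sec:nonconvex}

In \citep{cw}, the concave form of the utility is motivated by computation.
It also determines how much must be asked of the stakeholder.
A stakeholder with convex preferences who likes several policies also likes their mixtures, and one mixture can explore many policies at once.
Without convexity, each policy may have to be approved separately.
This can happen, for example, if she wants a pilot program concentrated in a single neighborhood and finds only some neighborhoods acceptable.

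\begin{theorem}[Non-Convex Preferences]\label{thm:nonconvex}
Let $1\le q\le T$, and consider quasi-linear preferences that need not be convex.
\begin{enumerate}
\item Under Assumption~\ref{as:est}, there is a learner that asks at most $q$ questions and has expected regret at most
\[
C\log T\,\Big(\sqrt{DT}+\min\big\{D^{1/3}T^{2/3},\ KT/q\big\}\Big).
\]
\item There is a problem with $K=2$, a budget constraint, and $d=O(\log T)$ in which every learner that asks at most $q$ questions has worst-case expected regret at least $c\min\{T^{2/3},T/q\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appx:nonconvex}.
Together with the standard $\sqrt T$ lower bound for a known utility, the theorem shows that for $K=2$ and $d=O(\log T)$ the optimal regret is $\widetilde\Theta(\sqrt T+\min\{T^{2/3},T/q\})$.
Going from one question to $T^{1/3}$ questions gains at most logarithmic factors, and the rate for a known utility is reached only at $q=\widetilde\Theta(\sqrt T)$.

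\section{Discussion}\label{sec:discussion}

We have shown that a consequentialist approach to fairness does not require an elicited utility function.
For convex preferences, a few choices made as evidence accumulates are as good, in worst-case regret, as complete knowledge of the preferences.
Our bounds also say when these choices should be made: on the grid in Eq.~\eqref{eq:grid}, which places most of them early in the program.

Our model has several limitations.
We count choices and not the effort each one takes.
With two outcomes the relevant part of a menu is a curve, which can be shown as a slider, but with many outcomes a choice may be demanding.
We assume that preferences are stable and that answers are sincere and accurate to within $1/T$.
We also take the covariate distribution and the costs to be known.
The lower bounds rely on the form of the utility being unknown; a utility known to be linear is revealed by one exact choice from a ball.
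Finally, we do not know whether the factor $\sqrt{\log T}$ is needed for preferences that are not quasi-linear, or how far Theorem~\ref{thm:panel} extends to more than two outcomes, where a majority winner need not exist.

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{prop:est}}\label{appx:est}

Write $V=V_\gamma(p,\pi)$.
Since $\pi\le1$, we have $\langle\pi^2p/(p+\gamma)^2\rangle\le V$.

In the first case, let $\hat z(\pi)=\langle\pi\hat f\rangle$ and $\Delta=|w\cdot(\hat f-f)|\le1$.
By Cauchy--Schwarz,
\[
\av{\pi\Delta}=\av{\frac{\pi p\Delta}{p+\gamma}}+\av{\frac{\pi\gamma\Delta}{p+\gamma}}\le\sqrt{Vd/n}+\gamma V\le2\gamma V+\frac d{\gamma n}.
\]

In the second case, we use the implicit exploration estimator (see~\citep{neu}),
\[
\hat z(\pi)=\frac1n\sum_{t}\frac{\pi(X_t,A_t)}{p(X_t,A_t)+\gamma}\,Y_t .
\]
Fix one of the $N$ policies, one of the $M$ vectors $w$, and a sign.
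Let $Z_t$ be the inner product of the $t$-th summand with $\pm w$.
Then $|\gamma Z_t|\le1$, $\EE Z_t^2\le V$, and $\EE Z_t$ is within $\gamma V$ of $\pm w\cdot z(\pi)$.
As $\exp(u)\le1+u+u^2$ for $|u|\le1$, we get $\EE\exp(\gamma(Z_t-\EE Z_t))\le\exp(\gamma^2V)$.
By Markov's inequality, $\frac1n\sum_t(Z_t-\EE Z_t)\le\gamma V+d/(\gamma n)$ with probability at least $1-\exp(-d)$.
A union bound covers all $2NM$ choices.
The resulting inequality extends to the convex hulls, because its left side is convex in $\pi$ and in $w$ while its right side is affine in $\pi$.

For the last claim, compute the known coordinates exactly.
The error is then a multiple of $e$, and $\|\tau e\|=|\tau|$. \qed

\section{Proofs for Section~\ref{sec:upper}}\label{appx:upper}

We begin with four facts about the parameters.

\emph{Step sizes.}
Let $x=T/D\ge1$.
Since $2^q\le\log_2(2x)$, we have $n_0=4^{-q}R_q\ge D\sqrt x/\log_2^2(2x)\ge D/7$.
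Also $n_{j+1}\ge4n_j$.
Hence $\gamma_j^2\le7/(22K^2)<1/4$ and $\epsilon_{j+1}\le\epsilon_j/2$.
Moreover $\gamma_j\epsilon_j\ge3\kappa\gamma_j^2=3d/n_j\ge\xi$, and so $\xi\le\epsilon_j$.

\emph{Discounts.}
Jensen's inequality gives $\Phi_j\ge0$, and clearly $\Phi_j\le K\log(1+1/(K\gamma_j))$.
If $\ell=\log(4T)$, then $1/(K\gamma_j)\le\sqrt{11\ell T}\le4T-1$, as $T\ge2$.
In that case,
\begin{equation}\label{eq:range}
\log\big(1+1/(K\gamma_j)\big)\le\ell,\qquad6\epsilon_j\le\rho_j\le7\epsilon_j .
\end{equation}

\emph{Accuracy.}
Each $\Pi_{j+1}$ is compact and convex, and it contains $p_j$.
The first-order condition for $p_0$ reads $\av{(\pi-p_0)/(p_0+\gamma_0)}\le0$ for all $\pi\in\Pi$.
Thus $V_{\gamma_0}(p_0,\pi)\le K$, and $\Pi_1=\Pi$.
With probability at least $1-1/T$, the bound of Assumption~\ref{as:est} holds in every epoch.
Since $d/(\gamma_jn_j)=\kappa\gamma_j$, on this event
\begin{equation}\label{eq:acc}
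\|\hat z_j(\pi)-z(\pi)\|\le\epsilon_j\qquad\text{for all }j\ge1\text{ and }\pi\in\Pi_j .
\end{equation}
We work on this event, whose complement adds at most $1$ to the expected regret.

\emph{Summing over epochs.}
By Eq.~\eqref{eq:grid}, $n_0\le R_q$ and $n_j\epsilon_j=6\sqrt{22\ell}\,2^{-(q-j)}R_q$ for $j\ge1$.
Rounding the epoch lengths adds at most $q+1=O(R_q)$ to the regret.
So if every client in epoch $j\ge1$ has regret $O(\epsilon_j)$, the total is $O(\sqrt\ell\,R_q)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that $\Reg(p_j)\le8\epsilon_j$ for all $j\ge1$.
The first hypothesis of Lemma~\ref{lem:cover} holds for $p=p_j$ and any $\pi\in\Pi_j$, because $y_j(p')$ is on the menu.

\emph{Quasi-linear preferences, $\ell=1$.}
Let $\pi^*$ be optimal, and suppose inductively that $\pi^*\in\Pi_j$.
The second hypothesis of Lemma~\ref{lem:cover} holds with $\beta=U(\hat z_j(p_j))-U(\hat z_j(\pi^*))$.
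By Eqs.~\eqref{eq:mono} and~\eqref{eq:acc}, $\beta\le2\epsilon_j-\Reg(p_j)$.
Therefore
\[
0\le V_{\gamma_j}(p_j,\pi^*)\le10K-2K\,\Reg(p_j)/\epsilon_j .
\]
This gives both $\Reg(p_j)\le5\epsilon_j$ and $\pi^*\in\Pi_{j+1}$.

\emph{Convex preferences, $\ell=\log(4T)$.}
Now the best policy can change when all benefits are lowered, so we track several policies.
For $k=1,\dots,q$, let $\pi^k$ maximize $U(z(\pi)-8\epsilon_ke)$ over $\Pi$.
We show by induction on $j$ that $\pi^k\in\Pi_j$ for all $k\ge j$.
This holds for $j=1$; assume it for $j$.
By Eqs.~\eqref{eq:mono}, \eqref{eq:range}, and~\eqref{eq:acc}, and the stakeholder's choice, every $\pi\in\Pi$ satisfies
\[
z(p_j)\succeq\hat z_j(p_j)-\epsilon_je\succeq y_j(p_j)+\xi e\succeq y_j(\pi^j)\succeq z(\pi^j)-8\epsilon_je\succeq z(\pi)-8\epsilon_je .
\]
Thus $\Reg(p_j)\le8\epsilon_j$.
For $k>j$ we have $8\epsilon_k\le4\epsilon_j$, and so
\[
\hat z_j(\pi^k)+\epsilon_je\succeq z(\pi^k)\succeq z(\pi^k)-8\epsilon_ke\succeq z(p_j)-8\epsilon_ke\succeq\hat z_j(p_j)-5\epsilon_je\succeq y_j(p_j)+\xi e .
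\]
Since $\rho_j\le7\epsilon_j$, the second hypothesis of Lemma~\ref{lem:cover} holds with $\beta=8\epsilon_j$.
Hence $V_{\gamma_j}(p_j,\pi^k)\le4K+18K\ell\le\kappa$, that is, $\pi^k\in\Pi_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:panel}]
We first record the median voter argument.
Let $y(p)$ be defined on a convex set of policies, with a concave first coordinate and with second coordinate $s(p)$.
Let $p^i$ be member $i$'s favorite, and let $\bar p$ be a favorite with median spending.
Then
\begin{equation}\label{eq:median}
y(\bar p)\succeq_iy(p)\quad\text{whenever $s(\bar p)$ lies weakly between $s(p^i)$ and $s(p)$.}
\end{equation}
Indeed, some mixture $p''$ of $p^i$ and $p$ has $s(p'')=s(\bar p)$.
Concavity of the first coordinate and convexity of preferences give $y(p'')\succeq_iy(p)$.
Since $\bar p$ is someone's favorite, the first coordinate of $y(\bar p)$ is at least that of $y(p'')$.
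This proves Eq.~\eqref{eq:median}.
For any $p$, its condition holds for a majority of members.
It applies to $z$ on $\Pi$ and to $y_j$ on $\Pi_j$.

Suppose inductively that $\pi^*\in\Pi_j$, and by symmetry that $s(p_j)\le s(\pi^*)$.
Every member of some majority has $y_j(p_j)\succeq_iy_j(\pi^*)$, and hence
\[
z(p_j)\succeq_iy_j(p_j)\succeq_iy_j(\pi^*)\succeq_iz(\pi^*)-8\epsilon_je .
\]
So we may take $\tau_t=\min\{8\epsilon_j,1\}$ in epoch $j\ge1$, and $\tau_t=1$ in epoch $0$.

It remains to show that $\pi^*\in\Pi_{j+1}$.
Two majorities intersect, so some member $i$ gave an answer with spending at most $s(p_j)$ and has a true favorite with spending at least $s(\pi^*)$.
For this member, Eq.~\eqref{eq:median} gives $y_j(p_j)\succeq_iy_j(p')$ for each mixture $p'$ of $p_j$ and $\pi^*$, and it also gives $z(\pi^*)\succeq_iz(p_j)$.
The latter implies
\[
\hat z_j(\pi^*)+\epsilon_je\succeq_iz(\pi^*)\succeq_iz(p_j)\succeq_iy_j(p_j)+\xi e .
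\]
Lemma~\ref{lem:cover}, applied to member $i$ with $\beta=8\epsilon_j$, yields $V_{\gamma_j}(p_j,\pi^*)\le\kappa$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{appx:lower}

We use Pinsker's inequality and the chain rule for the KL divergence, as in~\citep{auer}.
For $0\le\Delta\le1/4$, the divergence $\mathrm{KL}(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(1/2+\Delta))$ is at most $4\Delta^2$.
Histories include the learner's random seed.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define $\Lambda$ and $T_i$ by Eq.~\eqref{eq:grid} with $D=KS$.
The outcome vector consists of the benefit and $S$ times the indicator vector of $(X,A)$, so that $z(\pi)=(r(\pi),\pi)$.
We write points of $\RR^m$ as $(r,v)$.
Let $\bar v$ be the Euclidean projection of $v$ on $\Pi$, let $\delta(v)=\|v-\bar v\|_2$, and put
\[
U^\circ(r,v)=r-\delta(v).
\]
Each covariate value $x$ has a good action $\sigma_x$, drawn uniformly and independently.
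The benefit has mean $1/2+\Delta(x)$ under that action and $1/2$ under the others, where $\Delta(x)\le1/4$ is specified below.

\emph{The posterior.}
Under $U^\circ$, answers carry no information about $\sigma$, and the likelihood of the history factors over $x$.
So the $\sigma_x$ are independent given the history at time $t$.
Let $\nu_x\ge1/K$ be the largest posterior probability of a value of $\sigma_x$, so that $\EE\nu_x$ is the success probability of the best guess of $\sigma_x$.
Compare the law of the history given $\sigma_x=a$ with its law when $x$ has no good action.
Under the latter, the expected numbers of clients with $(X,A)=(x,a)$ sum over $a$ to $t/S$.
The KL divergences therefore average to at most $4\Delta(x)^2t/D$, and
\begin{equation}\label{eq:post}
\EE\nu_x\le1/K+\Delta(x)\sqrt{2t/D}.
\end{equation}

If $\Lambda<4$, take $\Delta(x)=\sqrt{D/T}/12$ for all $x$.
By Eq.~\eqref{eq:post}, each client receives the good action with probability at most $5/8$.
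The regret under $U^\circ$ is then at least $\sqrt{DT}/32\ge R_q/64$.
From now on, assume $\Lambda\ge4$.

\emph{The construction.}
Let $\bar t_i=2^{q-i}T_i$ for $-1\le i\le q$, and let $t_i=\lfloor\bar t_i\rfloor$ for $i\ge0$.
Then $\bar t_i\ge2\bar t_{i-1}\ge2D$, so $t_i-t_{i-1}\ge\bar t_i/4$.
Let $\alpha_i=1/(2(q-i+1)^2)$; these weights sum to less than $1$.
Choose disjoint groups $G_0,\dots,G_q$ of covariate values with $|G_i|=\lfloor\alpha_iS\rfloor$.
Then $\mu_i=|G_i|/S\ge\alpha_i/2$ and $|G_i|\ge128(q+1)$.
Set $\Delta(x)=0$ outside the groups, and on $G_i$ set it to
\[
\Delta_i=\frac{\alpha_i}{48}\sqrt{D/\bar t_{i-1}} .
\]
With $u_i(v)=S^{-1}\sum_{x\in G_i}v(x,\sigma_x)$, we have $r(\pi)=1/2+\sum_i\Delta_iu_i(\pi)$.
Define
\[
U_i(r,v)=r-\max\big\{\delta(v),\ 2\Delta_i\big(u_i(v)-\tfrac34\mu_i\big)\big\}.
\]
This utility is concave, quasi-linear, and at most $U^\circ$.
On $\Pi$ its penalty is $\Delta_i(|u_i-\frac34\mu_i|+|u_i|-\frac34\mu_i)$.
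Both $u_i$ and $u_i-\frac34\mu_i$ are expectations of functions of $(X,A)$ that vanish outside $G_i$.
For such a function, the average over $G_i$ minus the population average is $1/\mu_i-1$ times the population average.
So, up to an additive constant, the penalty is a sum of two parity terms.

\emph{Condition (i) of Lemma~\ref{lem:silent}.}
We have $\Reg^\circ(\pi)\ge\Delta_i(\mu_i-u_i(\pi))$ and $\Reg_i(\pi)\ge\Delta_i|u_i(\pi)-\frac34\mu_i|$.
Their sum is at least $g_i=\Delta_i\mu_i/4$.

\emph{Condition (ii).}
The function $2\Delta_iu_i$ is $1$-Lipschitz, so $U_i(r,v)<U^\circ(r,v)$ implies $u_i(\bar v)>\frac34\mu_i$.
Let $\bar\nu$ be the average of $\nu_x$ over $G_i$ at time $t_{i-1}$.
By Eq.~\eqref{eq:post} and Markov's inequality for $\bar\nu-1/K\ge0$,
\[
\Pr(\bar\nu>5/8)\le8\Delta_i\sqrt{2t_{i-1}/D}\le\alpha_i/4 .
\]
Condition on a history at time $t_{i-1}$ with $\bar\nu\le5/8$.
It determines all earlier answers.
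For each answer $(r,v)$, the ratio $u_i(\bar v)/\mu_i$ is an average of $|G_i|$ independent variables in $[0,1]$, with mean at most $5/8$.
By Hoeffding's inequality, it exceeds $3/4$ with probability at most $\exp(-|G_i|/32)\le\exp(-4(q+1))$.
A union bound over at most $q$ answers gives at most $\alpha_i/4$, so (ii) holds.

Lemma~\ref{lem:silent} now gives expected regret at least
\[
c\min_i\alpha_i^3\,\bar t_i\sqrt{D/\bar t_{i-1}}=c\min_i\alpha_i^3\,2^{(q-i-1)/2}R_q .
\]
Since $\inf_{k\ge0}2^{k/2}(k+1)^{-6}>0$, this is at least a universal constant times $R_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The benefit has mean $1/2$ without a ride and $1/2+\theta$ with one.
A policy is a ride probability $s$, with outcome $(1/2+\theta s,s)$.
Define $\Lambda$ and $T_i$ by Eq.~\eqref{eq:grid} with $D=1$, so that $R_q=\sqrt{T\Lambda}=T^{1/(2-2^{-q})}$.
If $\Lambda<64B^2$, the claimed bound is at most $c\sqrt T$.
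It then follows from the standard two-point bound with $h=0$ and $\theta=\pm1/(8\sqrt T)$.

Assume $\Lambda\ge64B^2$.
For $0\le i\le q$, put $t_i=\lfloor T_i\rfloor$, $\alpha_i=1/(q+1)$, and $\delta_i=B^{-2}T_{i-1}^{-1/2}$.
Then $t_i-t_{i-1}\ge T_i/2$ and $\delta_{i+1}\le\delta_i/(8B)$, which gives $B\sum_{k>i}\delta_k\le\delta_i/4$.
For digits $\omega\in\{0,\dots,B-1\}^{q+1}$, let $\theta(\omega)=\sum_i\omega_i\delta_i\le1/B$.
This is increasing in the lexicographic order of $\omega$.
Define $h$ on $[0,1]$ by $h(0)=0$ and $h'(s)=\theta(\omega)$, where $\omega$ lists the first $q+1$ digits of $s$ in base $B$, and extend $h$ linearly on both sides.
Then $h$ is convex.
Let $U^\circ(r,s)=r-h(s)$.

Draw the digits $\omega_i$ independently and uniformly from $\{1,5,\dots,B-3\}$, and let $\theta=\theta(\omega)$.
Let $I_i$ be the interval of points whose first $i$ digits are $\omega_0,\dots,\omega_{i-1}$ and whose next digit is $\omega_i+k$ for some $k\in\{-1,0,1,2\}$.
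It consists of four cells of length $L_i=B^{-(i+1)}$.
Obtain $h_i\ge h$ by replacing $h$ with its chord on $I_i$, and let $U_i(r,s)=r-h_i(s)$.
The function $h_i$ is convex.

On cell $k$, the difference $h'-\theta$ is within $\delta_i/4$ of $k\delta_i$.
So $h'-\theta\le-3\delta_i/4$ on the first cell and to its left.
Averaging over the four cells shows that $h_i'-\theta\ge\delta_i/4$ on $I_i$ and to its right.
A policy $s$ to the left of the midpoint of the first cell therefore has $\Reg^\circ(s)\ge3\delta_iL_i/8$, and any other policy has $\Reg_i(s)\ge\delta_iL_i/8$.
Thus (i) holds with $g_i=\delta_iL_i/8$.

For (ii), condition on $\omega_0,\dots,\omega_{i-1}$, and let $\theta'=\sum_{k<i}\omega_k\delta_k$, so that $|\theta-\theta'|\le B\delta_i$.
Each client contributes at most $5B^2\delta_i^2$ to the KL divergence between the two models.
The histories at time $t_{i-1}$ under $\theta$ and $\theta'$ are therefore within total variation $2B\delta_i\sqrt{t_{i-1}}\le2/B$.
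Under $\theta'$, the answers do not depend on $\omega_i$.
The $B/4$ possible intervals $I_i$ have disjoint interiors, so the spending in each answer lies in the interior of $I_i$ with probability at most $4/B$.
The probability in (ii) is hence at most $(4q+2)/B\le\alpha_i/2$.

Since $\delta_iT_i=B^{-2}R_q$, Lemma~\ref{lem:silent} gives expected regret at least $B^{-(q+3)}R_q/(64(q+1))\ge B^{-(q+5)}R_q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nonconvex}}\label{appx:nonconvex}

\begin{proof}[Upper bound]
Let $\ell=\log(4T)$, and let $\pi^*$ be optimal.
Fix $T'\in[D,T]$ and $J=\lfloor\log_2\log_2(2T'/D)\rfloor$.
We run Algorithm~\ref{alg} with $(T',J)$ in place of $(T,q)$ in the definition of the $n_j$.
The four facts in Appendix~\ref{appx:upper} still apply.
We replace the single question in epoch $j\ge1$ by the following loop, in which we drop the index $j$ from $\gamma$, $\epsilon$, and $\hat z$.

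Start with the function $P=0$, and show the menu
\[
\big\{\hat z(\pi)+8\epsilon\min\{V_\gamma(P,\pi)/\kappa,1\}\,e:\ \pi\in\Pi_j\big\}.
\]
Let $p$ be the chosen policy.
If $V_\gamma(P,p)>\kappa/2$, replace $P$ by $P+\gamma p$ and ask again.
Otherwise stop.

Each addition raises the potential $\av{\log(1+P/\gamma)}$ by
\[
\av{\log\Big(1+\frac{\gamma p}{P+\gamma}\Big)}\ge\frac{\gamma V_\gamma(P,p)}2>5\gamma K\ell,
\]
and raises $\av P$ by $\gamma\le1/2$.
While $\av P\le1$, Jensen's inequality and Eq.~\eqref{eq:range} bound the potential by $K\ell$, which forces $\av P\le1/5$.
By induction, $\av P\le1/5$ throughout.
So the loop asks at most $1/(5\gamma)+1\le1/\gamma$ questions.
For each client in the epoch we independently draw a policy, using each added answer with probability $\gamma$ and the last answer with the remaining probability.
The data are then distributed as under the average policy $p_j\in\Pi_j$, and $p_j\ge P$.

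Suppose inductively that $\pi^*\in\Pi_j$.
By Eq.~\eqref{eq:acc} and $\xi\le\epsilon$, every answer $p$ satisfies
\[
\Reg(p)+8\epsilon\min\{V_\gamma(P,\pi^*)/\kappa,1\}\le3\epsilon+8\epsilon\min\{V_\gamma(P,p)/\kappa,1\}.
\]
Hence $\Reg(p)\le11\epsilon$.
For the last answer the right side is at most $7\epsilon$, so $V_\gamma(p_j,\pi^*)\le V_\gamma(P,\pi^*)\le\kappa$ and $\pi^*\in\Pi_{j+1}$.

If clients remain after epoch $J$, we show the menu $\{\hat z_{J+1}(\pi):\pi\in\Pi_{J+1}\}$ and follow the answer from then on.
Its regret is at most $3\epsilon_{J+1}=9\sqrt{\kappa d/T'}$.
The total expected regret is
\[
O\big(\sqrt{\ell DT'}+T\sqrt{\ell D/T'}\big)=O\big(T\sqrt{\ell D/T'}\big),
\]
and the number of questions is at most $1+\sum_j1/\gamma_j\le3\sqrt{\kappa T'/d}$.
Taking $T'=\min\{T,q^2d/(9\kappa)\}$ gives regret $O(\sqrt{\ell DT}+\ell KT/q)$ with at most $q$ questions.
If this $T'$ is less than $D$, then $T=O(\ell KT/q)$ and the bound is trivial.

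Alternatively, run only epoch $0$, with $n_0=D^{1/3}T^{2/3}$, and then ask the final question.
This uses one question and has regret $O(\sqrt\ell\,D^{1/3}T^{2/3})$.
The better of the two learners satisfies the claim.
\end{proof}

\begin{proof}[Lower bound]
There are $N=4(q+2)$ equally likely neighborhoods.
A ride costs $1$, and the budget is $1/N$ per client.
A policy is thus a vector $v\ge0$ of ride probabilities with $\sum_xv_x\le1$.
The outcome vector consists of a binary benefit and $N$ times the indicator vector of the neighborhood in which a ride was given, if any.
So $z(v)=(r(v),v)$.
As $\Pi$ has $N+1$ vertices, Proposition~\ref{prop:est} gives $d=O(\log T)$.

Let $\eta=\min\{T^{-1/3},1/(4N)\}$ and $\Delta=N\eta\le1/4$.
In environment $0$ the benefit always has mean $1/2$.
In environment $\sigma\in\{1,\dots,N\}$, a ride in neighborhood $\sigma$ raises the mean to $1/2+\Delta$.
Draw a set $\mathcal B$ that contains neighborhood $1$ and contains each other neighborhood independently with probability $1/2$.
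The utility is
\[
U(r,v)=r+\tfrac12\max_{x\in\mathcal B}v_x .
\]
In environment $0$ we have $\Reg(v)\ge\frac12\sum_{x\notin\mathcal B}v_x$.
In environment $\sigma$, if $\sigma\in\mathcal B$, we have $\Reg(v)\ge\eta(1-v_\sigma)$.

Given a menu, let $y^x$ be the lexicographically first item that maximizes $r+v_x/2$.
Order the neighborhoods by decreasing maximum value, breaking ties by the lexicographic order of $y^x$ and then by index.
The stakeholder's answer is $y^x$ for the first $x$ in this order that lies in $\mathcal B$.
We reveal this $x$ to the learner, which also reveals that its predecessors are not in $\mathcal B$, and we call $x$ \emph{approved}.
Neighborhood $1$ is approved from the start, so at most $q+1$ are ever approved.
In environment $0$, given the history, each unapproved neighborhood lies outside $\mathcal B$ with probability at least $1/2$.
So if $R$ is the learner's worst-case expected regret and $v_t$ is its policy for client $t$,
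\begin{equation}\label{eq:unapproved}
\EE_0\sum_t\ \sum_{x\text{ unapproved at }t}v_{t,x}\le4R .
\end{equation}

Let $E_\sigma$ be the event that $\sigma\in\mathcal B$, that $\sigma$ is never approved, and that $\sum_tv_{t,\sigma}\le T/2$.
At most one neighborhood violates the last condition, so
\[
\sum_\sigma\Pr\nolimits_0(E_\sigma)\ge N/2-(q+1)-1=N/4 .
\]
The event $E_\sigma$ is determined by $\mathcal B$ and the history stopped when $\sigma$ is approved.
The KL divergence between the laws of this pair in environments $0$ and $\sigma$ is at most
\[
\frac{4\Delta^2}N\,\EE_0\sum_tv_{t,\sigma}\mathbf 1\{\sigma\text{ unapproved at }t\}.
\]
By Eq.~\eqref{eq:unapproved}, its average over $\sigma$ is at most $16\eta^2R$.

If $R\le1/(512\eta^2)$, Pinsker's inequality shows that the average of $\Pr_\sigma(E_\sigma)$ is at least $1/4-1/8=1/8$.
On $E_\sigma$ the regret is at least $\eta T/2$, so $R\ge\eta T/16$.
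Otherwise $R>1/(512\eta^2)\ge\eta T/512$, because $\eta^3\le1/T$.
In both cases $R\ge\eta T/512\ge c\min\{T^{2/3},T/q\}$.
\end{proof}

\end{document}
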